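# Sharp Limits on the Stability Assumption for Posterior Consistency in High-Dimensional Gaussian Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The matrix normal posterior of a Gaussian vector autoregression of dimension $p=o(n)$ is known to be consistent when a spectral stability ratio is $O((n/p)^{1/5})$. We determine how far this condition can be relaxed when $(\log n)^4\ll p\ll n$. We keep the accompanying assumptions: a fixed lag, a bounded but possibly nearly singular error covariance, a stationary covariance bounded below, and a prior that is not too informative. Suppose that the resolvent of the companion matrix has norm at most $\beta n/p$ on the unit circle. For $\beta<1/2$, the posterior contracts in spectral norm at the rate $\sqrt{p/n}$, up to prior bias. For every $\beta>1/2$, every estimator loses a power of $n/p$ in the worst case, and for $\beta\ge24$ no estimator is uniformly consistent. Thus a stability ratio of $o((n/p)^2)$ suffices for consistency and one of $O((n/p)^2)$ does not. For lag one, consistency persists slightly beyond $\beta=1/2$. If the stationary covariance is also bounded above, the boundary for consistency moves to $\beta$ of order $\log(n/p)$.

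**KEYWORDS:** Minimax lower bound; Phase transition; Posterior contraction; Toeplitz determinants; Vector autoregressive models

## 1. Introduction

Large vector autoregressive (VAR) models are routinely fitted to persistent economic series, often with conjugate priors (Bańbura, Giannone, and Reichlin 2010). It is therefore natural to ask how much persistence a sample of length $n$ can tolerate in dimension $p$. Basu and Michailidis (2015) proposed measuring persistence by the extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$ of the squared characteristic matrix on the unit circle.

Ghosh, Khare, and Michailidis (2018), henceforth GKM, proved posterior consistency under a matrix normal prior when $p=o(n)$ and
$$\kappa:=\frac{1+\mu_{\max}}{\mu_{\min}}=O\big((n/p)^{1/5}\big). \tag{1}$$
They require the stationary covariance to be bounded below, but place no lower bound on the error covariance. Their Lemma 2 shows that $p=o(n)$ cannot be dropped. They give no corresponding example for (1).

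The system identification literature supplies better sufficient conditions for least squares. Write $H=\mu_{\min}^{-1/2}$. Concentration arguments lead to sample sizes of order at least $pH^2$ (Basu and Michailidis 2015; Jedra and Proutiere 2020). Small-ball and blocking arguments require $n$ to exceed $p$ times a block length, up to constants or logarithms (Simchowitz et al. 2018; Ziemann 2022; Ziemann et al. 2023). Here a block length of order $H\log H$ suffices, which already points to an exponent near 2 in (1). Zhou and Tu (2026) give nearly instance-optimal bounds once such a burn-in has passed. These results do not say whether the burn-in is necessary, or what happens before it.

Existing lower bounds use other mechanisms. Tsiamis and Pappas (2021) obtain exponential hardness from directions that are barely excited in the population, which the assumptions of GKM exclude. Tu, Frostig, and Soltanolkotabi (2024) come closest to our argument. They exploit an ill-conditioned sample Gram matrix, but for covariates with unit roots.

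In this article we locate the limits of (1) under the remaining assumptions of GKM, for $(\log n)^4\ll p\ll n$. The rate $\sqrt{p/n}$ is attainable when $\limsup pH/n<1/2$. The constant $1/2$ is exact for every fixed lag: above it, the worst-case error of every estimator is larger by a power of $n/p$. Once $pH/n$ is allowed to reach 24, uniform consistency is impossible, whatever the prior. In our examples the population covariance is at least $\mathbf I/2$, yet the sample almost annihilates a direction that depends on the realized noise.

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendices.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}(\mathbf M)=\min_{\|w\|=1}\|\mathbf Mw\|$. The symbol $\int$ denotes the average over the unit circle, and $\mathbf T_N(\varphi)$ is the $N\times N$ Toeplitz matrix with symbol $\varphi$. Positive constants $c,C$ do not depend on $n$ and may change between lines. "With high probability" means with probability tending to one.

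## 2. Model Formulation

We observe $X^{1-d},\dots,X^n$ from the stationary process
$$X^t=\sum_{i=1}^d\mathbf A_iX^{t-i}+\varepsilon^t,\qquad \varepsilon^t\overset{\text{iid}}\sim\mathcal N_p(0,\boldsymbol\Sigma_0),\quad \boldsymbol\Sigma_0\succ0 .$$
The lag $d$ is fixed, while $p$ and the parameters may depend on $n$. Let $\tilde X^t$ stack $X^t,\dots,X^{t-d+1}$, and let $\mathbf C_X$ be its covariance. In regression form,
$$\mathbf Y=\mathbf X\boldsymbol\Phi_0+\mathbf E,\qquad \boldsymbol\Phi_0'=[\mathbf A_1\cdots\mathbf A_d],$$
where row $t$ of $\mathbf Y$, $\mathbf X$ and $\mathbf E$ is $X^t$, $\tilde X^{t-1}$ and $\varepsilon^t$, respectively.

### 2.1. Stability of the VAR($d$) Process

Let $\tilde{\mathbf A}$ be the companion matrix, that is, the transition matrix of $\tilde X^t$. We call the model *stable* if $\tilde{\mathbf A}$ has spectral radius below one. The quantities $\mu_{\min}$ and $\mu_{\max}$ in (1) are the extreme squared singular values of $\mathbf I-z\tilde{\mathbf A}$ over $|z|=1$. Hence
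$$H=\max_{|z|=1}\|(\mathbf I-z\tilde{\mathbf A})^{-1}\|\ge1 .$$
We always have $H^2\le\kappa$. If $\|\tilde{\mathbf A}\|\le2$, then also $\kappa\le10H^2$.

## 3. Bayesian Estimation and the Limits of Posterior Consistency

### 3.1. Nonhierarchical Matrix Normal Prior

For a deterministic $\mathbf U\succ0$, take $\boldsymbol\Phi\mid\boldsymbol\Sigma\sim\mathcal{MN}_{dp\times p}(\mathbf O,\mathbf U^{-1},\boldsymbol\Sigma)$ and $\pi(\boldsymbol\Sigma)\propto1$. By Lemma 1 of GKM, the posterior $\Pi_n$ for $n>2p$ is
$$\boldsymbol\Phi\mid\boldsymbol\Sigma\sim\mathcal{MN}\big(\boldsymbol\Phi_{\rm PM},(\mathbf X'\mathbf X+\mathbf U)^{-1},\boldsymbol\Sigma\big),\qquad \boldsymbol\Sigma\sim\text{Inverse-Wishart}(\widehat{\boldsymbol\Sigma}_{res},n-p-1). \tag{2}$$
Here $\boldsymbol\Phi_{\rm PM}=(\mathbf X'\mathbf X+\mathbf U)^{-1}\mathbf X'\mathbf Y$ and $\widehat{\boldsymbol\Sigma}_{res}=\mathbf Y'(\mathbf Y-\mathbf X\boldsymbol\Phi_{\rm PM})$.

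**Definition 1.** The posterior *contracts at rate* $r_n$ if $\mathbb E_0\,\Pi_n(\|\boldsymbol\Phi-\boldsymbol\Phi_0\|>M_nr_n)\to0$ for every $M_n\to\infty$.

### 3.2. Assumptions for Posterior Consistency

**Assumption C1.** The model is stable.

**Assumption C2.** $\inf_n\lambda_{\min}(\mathbf C_X)>0$ and $\|\boldsymbol\Sigma_0\|=O(1)$.

**Assumption C3.** $\|\boldsymbol\Phi_0'\mathbf U\boldsymbol\Phi_0\|=o(n)$ and $\|\mathbf U\boldsymbol\Phi_0\|=o(n)$.

These are Assumptions A1, A3 and A4 of GKM.

**Theorem 1 (Contraction below the threshold).** Assume C1–C3, $p=o(n)$ and $H(\log n)^4=o(n)$. If
$$\limsup_{n\to\infty}\ \frac{pH}{n}<\frac12,$$
then the posterior contracts at rate $\sqrt{p/n}+\|\mathbf U\boldsymbol\Phi_0\|/n$. In particular, it is consistent.

When $p=o(n)$, condition (1) implies both requirements on $H$, so Theorem 1 contains Theorem 1 of GKM. The remaining results concern the following regime.

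**Assumption C4.** $p=o(n)$ and $(\log n)^4=o(p)$.

Under C4, the requirement $H(\log n)^4=o(n)$ follows from $H=O(n/p)$.

### 3.3. A Lower Bound for All Priors

Let $\mathcal M_n(\beta)$ be the class of stable models with
$$\|\tilde{\mathbf A}\|\le2,\qquad 0\prec\boldsymbol\Sigma_0\preceq\mathbf I,\qquad \mathbf C_X\succeq\tfrac12\mathbf I,\qquad H\le\beta n/p .$$
These models satisfy C1–C3 with $\mathbf U=\mathbf I$.

**Definition 2.** An error of order $r_n$ is *unavoidable* on classes $\mathcal M_n$ if, for some $c>0$,
$$\inf_{\widehat{\boldsymbol\Phi}}\ \sup_{\mathcal M_n}\ \mathbb P_0\big(\|\widehat{\boldsymbol\Phi}-\boldsymbol\Phi_0\|\ge c\,r_n\big)\to1 .$$

The infimum includes randomized estimators. It therefore covers a draw from the posterior under any prior, hierarchical or not.

For $\beta>1/2$, define
$$\gamma(\beta)=\sup_{1<y<2\beta}\ \frac{(1-y^{-1/2})^4}{\operatorname{artanh}\{y/(2\beta)\}}>0 .$$

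**Theorem 2 (Lower bound above the threshold).** Assume C4. Fix $\beta>1/2$ and $0<\gamma<\gamma(\beta)$. Then an error of order
$$\min\big\{1,\ (p/n)^{(1-\gamma)/2}\big\}$$
is unavoidable on $\mathcal M_n(\beta)$. In particular, an error of order one is unavoidable on $\mathcal M_n(24)$.

The last assertion follows by taking $y=9$, which gives $\gamma(24)>1.04$.

**Corollary 1.** Under C1–C4, the condition $\kappa=o((n/p)^2)$ implies posterior consistency. The condition $\kappa=O((n/p)^2)$ does not, and no change of prior makes it sufficient.

### 3.4. Consistency Beyond the Threshold

The loss of the rate $\sqrt{p/n}$ and the loss of consistency are distinct transitions.

**Theorem 3 (An intermediate phase).** There are absolute constants $\epsilon_0,C_*>0$ with the following property. Let $d=1$, and assume C1–C4 and $\|\mathbf U\boldsymbol\Phi_0\|=O(1)$. If $H\le(1+\epsilon)n/(2p)$ for a fixed $\epsilon\in(0,\epsilon_0]$, then the posterior contracts at rate $(p/n)^{1/2-C_*\sqrt\epsilon}$.

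So for $d=1$ and $\beta$ slightly above $1/2$, consistent estimation on $\mathcal M_n(\beta)$ is possible, but only at a polynomially slower rate.

For hierarchical priors, GKM also assume $\|\mathbf C_X\|=O(1)$. This moves the boundary by exactly one logarithm.

**Theorem 4 (Bounded stationary covariance).** Assume C4, and let $1\le\beta_n=O(\log(n/p))$.

(a) Assume also C1–C3, $\|\mathbf C_X\|=O(1)$, $\|\mathbf U\boldsymbol\Phi_0\|=O(1)$ and $H\le\beta_nn/p$. Then the posterior (2) contracts at rate $\sqrt{p/n}\,e^{C\beta_n}$.

(b) If $\beta_n\to\infty$, an error of order $\min\{1,\sqrt{p/n}\,e^{\beta_n/50}\}$ is unavoidable on $\mathcal M_n(\beta_n)\cap\{\|\mathbf C_X\|\le60\}$.

Consistency thus holds for $\beta_n=o(\log(n/p))$ and is impossible for $\beta_n=25\log(n/p)$.

## 4. Discussion

The constant $1/2$ has an informal reading as a sampling density condition in the spirit of Landau (1967). A standardized VAR process places at most about $2pH$ state directions in each unit of normalized frequency, while the sample provides $n$ degrees of freedom there. When $2pH>n$, a long cascade of all-pass filters can confine the surplus directions to a narrow band with exponential accuracy. Assumption C2 permits cascades of length proportional to $\log(n/p)$, which turns this exponential into a power of $n/p$.

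Several questions remain open. We have not found the exact minimax exponent for $\beta>1/2$. For $d=1$, we know only that the constant at which consistency fails lies in $(1/2,24]$. Our positive results concern the nonhierarchical prior. Finally, our examples have a nearly singular error covariance, as C2 allows, and give no lower bound for classes in which $\lambda_{\min}(\boldsymbol\Sigma_0)$ is bounded away from zero.

## Appendix A. High-Dimensional Results for VAR Models

Let $\varphi$ be smooth and positive on the circle, and let $c_j$ be the Fourier coefficients of $\log\varphi$. By Szegő's theorems, $e^{-Nc_0}\det\mathbf T_N(\varphi)$ increases from one to $\exp\sum_{j\ge1}j|c_j|^2$ (Simon 2005, chaps. 2 and 6). Hence
$$Nc_0\le\log\det\mathbf T_N(\varphi)\le Nc_0+\sum_{j\ge1}j|c_j|^2. \tag{A.1}$$

Assume C1 and C2, and put
$$W^t=\mathbf C_X^{-1/2}\tilde X^t,\quad \mathbf W=\mathbf X\mathbf C_X^{-1/2},\quad \mathbf B=\mathbf C_X^{-1/2}\tilde{\mathbf A}\mathbf C_X^{1/2},\quad L=\max_{|z|=1}\|(\mathbf I-z\mathbf B)^{-1}\| .$$
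The process $W^t$ has identity covariance and transition matrix $\mathbf B$, so $\|\mathbf B\|\le1$.

**Lemma A.1.**

(a) The eigenvalues $\lambda_j$ of $\tilde{\mathbf A}$ have modulus at most $1-1/H$. Moreover, $\|\mathbf B^t\|\le CH^2e^{-t/(2H)}$ and $L\le4H\log H+CH$. If $\|\mathbf C_X\|=O(1)$, then $L\le CH$.

(b) $\|\operatorname{Cov}(\operatorname{vec}\mathbf W)\|\le2L$, and $\sum_{t\ge0}\|(\mathbf B')^tw\|^2\le2L$ for every unit vector $w$.

(c) $\mathbb E\,\mathbf W\mathbf W'=\mathbf T_n(D)$, where
$$D(z)=\sum_j\frac{1-|\lambda_j|^2}{|1-\lambda_jz|^2}\le2pH+2d^2p .$$

*Proof.* (a) A Neumann series shows that $\xi\mathbf I-\tilde{\mathbf A}$ is invertible for $1-1/H<|\xi|\le1$, and that its inverse has norm at most $2H$ on $|\xi|=1-1/(2H)$. Cauchy's formula gives $\|\tilde{\mathbf A}^t\|\le2He^{-t/(2H)}$. The spectral representation gives $\|\mathbf C_X\|\le H^2\|\boldsymbol\Sigma_0\|$, and the bound on $\|\mathbf B^t\|$ follows. Next,
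$$L\le\sum_{t\ge0}\min\{1,CH^2e^{-t/(2H)}\}\le4H\log H+CH .$$
The last claim follows from $L\le\|\mathbf C_X^{1/2}\|\,\|\mathbf C_X^{-1/2}\|H$.

(b) The covariance is block Toeplitz with nonnegative symbol $(\mathbf I-z\mathbf B)^{-1}+\{(\mathbf I-z\mathbf B)^{-1}\}^*-\mathbf I$. This proves the first bound.

For the second we use a cutoff argument from semigroup theory (cf. Wei 2021). Let $J=\lceil L\rceil$ and $x_t=\min\{(t+1)/J,1\}(\mathbf B')^tw$ for $t\ge0$, with $x_{-1}=0$. Then $\sum_t\|x_t-\mathbf B'x_{t-1}\|^2\le1/J$, so Parseval's identity gives $\sum_t\|x_t\|^2\le L^2/J$. The sum in (b) is therefore at most $J-1+L^2/J\le2L$.

(c) The $(s,t)$ entry of $\mathbb E\,\mathbf W\mathbf W'$ is $\operatorname{tr}\tilde{\mathbf A}^{|s-t|}$. Its symbol is thus $2\operatorname{Re}\operatorname{tr}(\mathbf I-z\tilde{\mathbf A})^{-1}-dp=D(z)$. If $d>1$, the lower right $(d-1)p\times(d-1)p$ block of $\mathbf I-z\tilde{\mathbf A}$ has an inverse of norm at most $d$. Hence at most $p$ singular values of $(\mathbf I-z\tilde{\mathbf A})^{-1}$ exceed $d$, and for every $d$ its nuclear norm is at most $pH+d^2p$. ∎

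The next result is a special case of the smallest singular value bound of Bandeira, Boedihardjo, and van Handel (2023). We include its derivation from their main theorem.

**Proposition A.2.** Fix $\eta\in(0,1)$. Let $\mathbf G$ have $O(n)$ rows and columns and centered, jointly Gaussian entries. Suppose that
$$\mathbb E\,\mathbf G'\mathbf G=n\mathbf I,\qquad\|\mathbb E\,\mathbf G\mathbf G'\|\le(1-\eta)n,\qquad\|\operatorname{Cov}(\operatorname{vec}\mathbf G)\|=o(n/\log^3n).$$
Then $s_{\min}(\mathbf G)^2\ge\eta^2n/8$ with high probability.

*Proof.* Their theorem concerns a self-adjoint $N\times N$ matrix $\mathbf M=\mathbf M_0+\sum_ig_i\mathbf M_i$ with independent standard normal $g_i$. Let $\mathbf M_{\rm free}$ be obtained by replacing the $g_i$ with a free semicircular family. Put $\sigma^2=\|\sum_{i\ge1}\mathbf M_i^2\|$ and $v^2=\|\operatorname{Cov}(\operatorname{vec}\mathbf M)\|$. With probability at least $1-e^{-t^2}$, every eigenvalue of $\mathbf M$ lies within $C\{(v\sigma)^{1/2}(\log N)^{3/4}+vt\}$ of the spectrum of $\mathbf M_{\rm free}$.

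Write $\mathbf G/\sqrt n=\sum_ig_i\mathbf G_i$, and apply the theorem to
$$\mathbf M=\begin{pmatrix}\mathbf O&\mathbf G'/\sqrt n\\ \mathbf G/\sqrt n&\mathbf I\end{pmatrix}.$$
For $t=\log n$, the distance is $o(1)$.

Represent the semicircular variables as $\ell_i+\ell_i^*$, where $\ell_i^*\ell_j=\delta_{ij}$. Then $\sum_i\mathbf G_i\otimes\ell_i$ is an isometry and $\|\sum_i\mathbf G_i\otimes\ell_i^*\|\le\sqrt{1-\eta}$. Their sum is therefore bounded below by $\eta/2$.

Let $\psi(s)=(1-\sqrt{1+4s^2})/2$. A Schur complement shows that $\mathbf M_{\rm free}$ has no spectrum in $(\psi(\eta/2),1)$. On the other hand, $\psi(s_{\min}(\mathbf G)/\sqrt n)\le0$ is an eigenvalue of $\mathbf M$. Hence $s_{\min}(\mathbf G)/\sqrt n\ge\eta/2-o(1)$ with high probability. ∎

**Proposition A.3.** Let $\mathbf W_*$ consist of $N$ consecutive rows of $\mathbf W$, viewed as a map on a fixed subspace of dimension $q\le N/8$. Put $x=qL/N$. For an absolute constant $c>0$, with probability at least $1-2^{-q}-e^{-N/(2L)}$,
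$$cNe^{-54x}\le s_{\min}(\mathbf W_*)^2\le\|\mathbf W_*\|^2\le64N(1+x).$$

*Proof.* Fix a unit vector $w$. Gaussian concentration and Lemma A.1(b) give
$$\mathbb P\big(\|\mathbf W_*w\|>\sqrt N+\sqrt{2L}\,t\big)\le e^{-t^2/2}.$$
Take $t^2=4q+N/L$ and a $1/2$-net with at most $5^q$ points. This proves the upper bound outside an event of probability $e^{-N/(2L)}$.

For the lower bound, write $w'W^t=\sum_{j\ge0}a_j'g^{t-j}$ with standard Gaussian innovations. Since $\sum_{i\ge j}\|a_i\|^2=\|(\mathbf B')^jw\|^2$, we have $\sum_j\|a_j\|^2=1$ and $\sum_jj\|a_j\|^2\le2L$. Set $F(z)=\sum_ja_jz^j$, let $f=\|F\|^2$ on the circle, and define $\Lambda(s)=\int\log(1+sf)$.

Let $\alpha=4q/N\le1/2$ and $r=(1-\alpha)/(1+\alpha)$. For $|z|=r$, the Poisson kernel $P_z$ is at most $1/\alpha$. Subharmonicity and Jensen's inequality give
$$\log\|F(z)\|^2\le\int P_z\log f\le\log\int P_z\frac f{1+sf}+\frac{\Lambda(s)}\alpha .$$
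Exponentiating and averaging over $|z|=r$ yields
$$\Lambda'(s)e^{\Lambda(s)/\alpha}\ge\sum_jr^{2j}\|a_j\|^2\ge r^{4L}\ge e^{-10\alpha L}.$$
Thus $\Lambda(s)\ge\alpha\log(1+se^{-10\alpha L}/\alpha)$. By (A.1), $\mathbb E\exp(-s\|\mathbf W_*w\|^2/2)\le e^{-N\Lambda(s)/2}$. Markov's inequality with $s=\alpha/(4\lambda)$ now gives
$$\mathbb P\big(\|\mathbf W_*w\|^2\le4N\lambda\big)\le(4e\lambda e^{40x})^{2q}.$$

For $\lambda\le1$, take a net of the unit sphere with mesh $\{\lambda/(64e^x)\}^{1/2}$. If the upper bound holds and $s_{\min}(\mathbf W_*)^2\le N\lambda$, then some net point satisfies $\|\mathbf W_*w\|^2\le4N\lambda$. This has probability at most $(C\lambda^{3/2}e^{81x})^q$. Take $\lambda=ce^{-54x}$ with $c$ small. ∎

**Proposition A.4.** Assume C1–C3 and $p=o(n)$. Suppose that $s_{\min}(\mathbf W)^2\ge n\lambda_n$ with high probability, for deterministic $\lambda_n\in(0,1]$. Then the posterior contracts at rate
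$$\sqrt{\frac{p\log(2/\lambda_n)}{n\lambda_n}}+\frac{\|\mathbf U\boldsymbol\Phi_0\|}{n\lambda_n}.$$

*Proof.* The rows of $\mathbf W$ are predictable. For a fixed unit vector $x$, Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011) therefore gives, with probability at least $1-\delta$,
$$\|(n\lambda_n\mathbf I+\mathbf W'\mathbf W)^{-1/2}\mathbf W'\mathbf Ex\|^2\le\|\boldsymbol\Sigma_0\|\Big\{\log\det\Big(\mathbf I+\frac{\mathbf W'\mathbf W}{n\lambda_n}\Big)+2\log\frac1\delta\Big\}.$$
Since $\mathbb E\|\mathbf W\|_F^2=ndp$, the log determinant is $O_P(p\log(2/\lambda_n))$.

Let $\mathbf P$ project onto the column space of $\mathbf X$. On the assumed event, the left side is at least $\|\mathbf P\mathbf Ex\|^2/2$. A union bound over a $1/2$-net gives $\|\mathbf P\mathbf E\|^2=O_P(p\log(2/\lambda_n))$. On the same event $\mathbf X'\mathbf X\succeq cn\lambda_n\mathbf I$, so
$$\|\boldsymbol\Phi_{\rm PM}-\boldsymbol\Phi_0\|=\|(\mathbf X'\mathbf X+\mathbf U)^{-1}(\mathbf X'\mathbf P\mathbf E-\mathbf U\boldsymbol\Phi_0)\|\le\frac{\|\mathbf P\mathbf E\|}{\sqrt{cn\lambda_n}}+\frac{\|\mathbf U\boldsymbol\Phi_0\|}{cn\lambda_n}.$$

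Completing the square shows that $\widehat{\boldsymbol\Sigma}_{res}\preceq\mathbf E'\mathbf E+\boldsymbol\Phi_0'\mathbf U\boldsymbol\Phi_0$, which has norm $O_P(n)$. A standard $p\times p$ Wishart matrix with $n-p-1$ degrees of freedom is at least $n\mathbf I/2$ with high probability. A posterior draw thus has $\|\boldsymbol\Sigma\|=O_P(1)$, and (2) gives $\|\boldsymbol\Phi-\boldsymbol\Phi_{\rm PM}\|=O_P(\sqrt{p/(n\lambda_n)})$. ∎

## Appendix B. Construction of the Examples

### B.1. A Cascade of All-Pass Filters

For $K>1$, set
$$a=\frac{K-1}{K+1},\qquad \zeta(z)=K\,\frac{1-z}{1+z},\qquad b(z)=\frac{z-a}{1-az}=\frac{1-\zeta}{1+\zeta}.$$
We use the Laguerre filters $\phi_j(z)=\sqrt{1-a^2}\,b(z)^j/(1-az)$ (see Wahlberg 1991). The map $b$ preserves the circle, and $|b'|=|\phi_0|^2$ there. Consequently,
$$\int\varphi(b)\,\phi_j\overline{\phi_l}=\int\varphi(z)z^{j-l} \tag{B.1}$$
for every continuous $\varphi$. In particular, the $\phi_j$ are orthonormal.

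Let $\xi_j^t$ be the output of the filter $\phi_j(z^d)$ applied to a single standard Gaussian white noise $e^t$. Given $k$ and $\omega\in(0,1)$, put
$$\varrho=\frac{1-\omega}{1+\omega},\qquad x^t=\big(\varrho^{\,j-k+1}\xi_j^t\big)_{j=0}^{k-1}.$$
Note that the last coordinate is not rescaled.

Let $\mathbf S$ be the $k\times k$ lower shift matrix. The identity $(1-az)\phi_j=(z-a)\phi_{j-1}$ gives
$$(\mathbf I+a\varrho\mathbf S)x^t=(a\mathbf I+\varrho\mathbf S)x^{t-d}+\varrho^{1-k}\sqrt{1-a^2}\,(e^t,0,\dots,0)'.$$
So $x^t$ is a VAR($d$) process whose only nonzero coefficient is $\mathbf F=(\mathbf I+a\varrho\mathbf S)^{-1}(a\mathbf I+\varrho\mathbf S)$, at lag $d$. Call its error covariance $\boldsymbol\Sigma_x$.

Von Neumann's inequality gives $\|\mathbf F\|\le(a+\varrho)/(1+a\varrho)<1$. Together with the finite Neumann series for $(\mathbf I+a\varrho\mathbf S)^{-1}$, this yields
$$\frac1{1-\|\mathbf F\|}\le\frac{K+1}{2\omega},\qquad\|\mathbf F-\mathbf I\|\le\frac{4k}K,\qquad\|\boldsymbol\Sigma_x\|\le\frac{4k\varrho^{-2k}}K. \tag{B.2}$$

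Let $Z^t$ stack $m$ independent copies of $x^t$, and let $\tilde Z^t$ stack $Z^t,\dots,Z^{t-d+1}$. These $d$ lags are independent, so
$$\mathbf I\preceq\operatorname{Cov}(\tilde Z^t)\preceq\varrho^{-2k}\mathbf I .$$

**Proposition B.1.** Let the rows of $\mathbf Z$ be $N$ consecutive values of $\tilde Z^t$. Suppose that $k\to\infty$, $m/k^2\to\infty$ and $dmkK/N\to y\in(1,\infty)$. Then, for every $\chi<4(1-y^{-1/2})^4$,
$$s_{\min}(\mathbf Z)^2\le Ne^{-\chi k}\quad\text{with high probability.}$$

*Proof.* Let $\boldsymbol\Xi_j$ be the $N\times dm$ matrix containing all copies and lags of $\xi_j^t/\sqrt N$, with rows in time order. Write $\boldsymbol\Xi_{<j}=[\boldsymbol\Xi_0\cdots\boldsymbol\Xi_{j-1}]$ and $\boldsymbol\Xi=\boldsymbol\Xi_{<k}$.

Put $v=\sqrt y-1$, and for $u>v$ define
$$J_1=\log\frac{1+u}{1+v}-\frac{u-v}y,\qquad J_2=\log\frac{(u+v)^2}{4uv}.$$
As $u\downarrow v$, we have $J_1/(u-v)\to v/y$ and $J_2/(u-v)^2\to1/(4v^2)$. Hence $J_1^2/J_2\to4(1-y^{-1/2})^4$. Fix $u$ such that $J_1>0$ and $J_1^2/J_2>\chi$, and set
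$$r=\lfloor kJ_1/J_2\rfloor,\qquad\lambda=(v/u)^{2r},\qquad\Psi_j=\log\det(\lambda\mathbf I+\boldsymbol\Xi_{<j}'\boldsymbol\Xi_{<j}),\qquad\Psi_0=0 .$$

*Step 1: the determinant is small.* Let $h=(\zeta+v)/(\zeta+u)$. This function is analytic on the closed unit disk, and $v/u\le|h|\le1$ on the circle. Let $\mathbf G$ be the $N\times N$ lower triangular Toeplitz matrix of the filter $h(z^d)^r$. Then $\|\mathbf G\|\le1$ and
$$-2\log\det\mathbf G=2rN\log\frac{K+u}{K+v}\le\frac{2rN(u-v)}K .$$
Since
$$(\det\mathbf G)^2\det(\mathbf I+\boldsymbol\Xi\boldsymbol\Xi'/\lambda)=\det(\mathbf G\mathbf G'+\mathbf G\boldsymbol\Xi\boldsymbol\Xi'\mathbf G'/\lambda)\le\det(\mathbf I+\mathbf G\boldsymbol\Xi\boldsymbol\Xi'\mathbf G'/\lambda),$$
we obtain
$$\Psi_k\le\frac{2rN(u-v)}K+\log\det(\lambda\mathbf I+\boldsymbol\Xi'\mathbf G'\mathbf G\boldsymbol\Xi). \tag{B.3}$$

Let $\boldsymbol\Xi_*$ be the result of applying the same filter to the columns of $\boldsymbol\Xi$ with their infinite past included. The filter is rational of degree $dr$, so its Hankel matrix has rank at most $dr$. The columns of $\boldsymbol\Xi_*-\mathbf G\boldsymbol\Xi$ therefore lie in a subspace of dimension at most $dr$. If $\mathbf P$ projects onto this subspace, then
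$$\boldsymbol\Xi'\mathbf G'\mathbf G\boldsymbol\Xi\preceq\boldsymbol\Xi_*'\boldsymbol\Xi_*+\boldsymbol\Xi'\mathbf G'\mathbf P\mathbf G\boldsymbol\Xi .$$
So the last term in (B.3) is at most
$$\log\det(\lambda\mathbf I+\boldsymbol\Xi_*'\boldsymbol\Xi_*)+dr\log(1+\|\boldsymbol\Xi\|_F^2/\lambda).$$
The second summand has expectation $O(k^2+k\log m)=o(mk^2)$.

To bound the first summand, express $h$ in the variable $b$:
$$h=\frac{1+v}{1+u}\cdot\frac{1-t_vb}{1-t_ub},\qquad t_u=\frac{1-u}{1+u},\quad t_v=\frac{1-v}{1+v}.$$
Let $\varphi(b)=|h|^{2r}$. By (B.1), $\mathbb E\,\boldsymbol\Xi_*'\boldsymbol\Xi_*$ is, after a permutation, the direct sum of $dm$ copies of $\mathbf T_k(\varphi)$. Also $\mathbf T_k(\varphi)\succeq\lambda\mathbf I$.

The Fourier coefficients of $\log\varphi$ are $c_0=-2r\log\{(1+u)/(1+v)\}$ and $c_j=r(t_u^j-t_v^j)/j$ for $j\ge1$. Hence
$$\sum_{j\ge1}jc_j^2=r^2\log\frac{(1-t_ut_v)^2}{(1-t_u^2)(1-t_v^2)}=r^2J_2 .$$
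Jensen's inequality and (A.1) give
$$\mathbb E\log\det(\lambda\mathbf I+\boldsymbol\Xi_*'\boldsymbol\Xi_*)\le dm\,(k\log2+kc_0+r^2J_2).$$
Substituting in (B.3) and using $N/K\sim dmk/y$, we find
$$\mathbb E\Psi_k\le dm(-2rkJ_1+r^2J_2)+o(mk^2)=-dmk^2\{J_1^2/J_2+o(1)\}. \tag{B.4}$$

*Step 2: the last level contributes its share.* The earlier levels are rescaled in $\mathbf Z$, so we need a near dependence that involves the last level. We have $\Psi_{j+1}-\Psi_j=\log\det\mathbf R_j$, where the Schur complement $\mathbf R_j$ satisfies
$$w'\mathbf R_jw=\min_{\bar w}\big\{\|\boldsymbol\Xi_jw+\boldsymbol\Xi_{<j}\bar w\|^2+\lambda\|w\|^2+\lambda\|\bar w\|^2\big\}. \tag{B.5}$$
Forcing the coefficients of $\boldsymbol\Xi_0$ to vanish can only increase this minimum. Moreover, $(\boldsymbol\Xi_1,\dots,\boldsymbol\Xi_j)$ has the same law as $(\boldsymbol\Xi_0,\dots,\boldsymbol\Xi_{j-1})$, because the filter $b(z^d)$ preserves Gaussian white noise. Thus $\mathbb E\log\det\mathbf R_j$ is nonincreasing in $j$, and
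$$\mathbb E\log\det\mathbf R_{k-1}\le\mathbb E\Psi_k/k. \tag{B.6}$$

*Step 3: concentration.* Up to a deterministic constant, $\Psi_j$ equals $\log\det(\mathbf I+\boldsymbol\Xi_{<j}\boldsymbol\Xi_{<j}'/\lambda)$. Deleting one of the $m$ independent copies decreases this quantity by an amount between $0$ and $dk\log(1+V/\lambda)$. Here $V$ is the average squared norm of that copy's $dk$ columns, so $\mathbb EV=1$.

Since $\log(1/\lambda)=O(k)$, this amount has second moment $O(k^4)$. The Efron–Stein inequality gives $\operatorname{Var}\Psi_j=O(mk^4)=o(m^2k^2)$ for $j\le k$. By (B.4) and (B.6), $\log\det\mathbf R_{k-1}\le-\chi\,dmk$ with high probability.

On that event $\lambda_{\min}(\mathbf R_{k-1})\le e^{-\chi k}$. By (B.5), some combination of the columns of $\mathbf Z$ has squared norm at most $Ne^{-\chi k}$, while its coefficients on the last level form a unit vector. The whole coefficient vector has norm at least one, which proves the claim. ∎

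### B.2. From a Small Singular Value to Estimation Error

**Proposition B.2.** Assume C4. Fix $y>1$, $0<\chi<4(1-y^{-1/2})^4$, $\delta\in(0,1)$ and $0<\sigma\le1/(10d)$. Let $k$ and $\omega\in(0,1)$ depend on $n$, with
$$k\to\infty,\qquad k=O(\log(n/p)),\qquad k\varrho^{-2k}=o(n/p).$$
For large $n$ there is a class of stable models satisfying $\|\tilde{\mathbf A}\|\le2$, $0\prec\boldsymbol\Sigma_0\preceq\mathbf I$,
$$\tfrac12\mathbf I\preceq\mathbf C_X\preceq(1.01\varrho^{-2k}+2)\mathbf I,\qquad\frac{pH}n\le\frac{(1+d\sigma)y}{2\omega(1-\delta)}\,(1+o(1)),$$
on which an error of order $\min\{1,\sqrt{p/n}\,e^{\chi k/2}\}$ is unavoidable.

*Proof.* Take $m=\lfloor(1-\delta)p/k\rfloor$, $K=yn/(dmk)$ and $N=n+d$. Assumption C4 gives $m/k^2\to\infty$, so Proposition B.1 applies. By (B.2), eventually $\|\boldsymbol\Sigma_x\|\le1/2$ and $\|\mathbf F-\mathbf I\|\le1/10$.

To make the error covariance of $Z^t$ positive definite, add $\nu_n\mathbf I$ to it. This adds $\sqrt{\nu_n}$ times an independent stationary process to $Z^t$. For each $n$, we can choose $\nu_n\in(0,1/2]$ so small that
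$$\mathbf I\preceq\operatorname{Cov}(\tilde Z^t)\preceq(\varrho^{-2k}+\tfrac12)\mathbf I,\qquad\mathbb P\{s_{\min}(\mathbf Z)^2\le2Ne^{-\chi k}\}\to1. \tag{B.7}$$

Let $p_1=p-mk\ge\delta p$. Define $X^t=(Z^t,V^t)$ by
$$V^t=\boldsymbol\Theta\tilde Z^{t-1}+\eta^t,$$
where $\eta^t$ is an independent standard Gaussian white noise in $\mathbb R^{p_1}$. The class consists of these models with $\|\boldsymbol\Theta\|\le\sigma$. Clearly $0\prec\boldsymbol\Sigma_0\preceq\mathbf I$.

*The resolvent.* The companion matrix $\tilde{\mathbf F}$ of $Z^t$ is a contraction, and $\tilde{\mathbf F}^d$ is a direct sum of copies of $\mathbf F$. The factorization
$$(\mathbf I-z\tilde{\mathbf F})^{-1}=\Big(\sum_{j<d}z^j\tilde{\mathbf F}^j\Big)(\mathbf I-z^d\tilde{\mathbf F}^d)^{-1}$$
and (B.2) bound its resolvent by $d(K+1)/(2\omega)$.

After a permutation, $\tilde{\mathbf A}$ is block triangular. Its diagonal blocks are $\tilde{\mathbf F}$ and a shift whose $d$th power vanishes, and its off-diagonal block has norm $\|\boldsymbol\Theta\|$. The model is therefore stable for every $\boldsymbol\Theta$. Within the class, $\|\tilde{\mathbf A}\|\le1+\sigma$ and
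$$H\le(1+d\sigma)\frac{d(K+1)}{2\omega}+d,$$
which gives the stated bound.

*The covariance.* Consider $w_1'\tilde Z^t+w_2'\tilde V^t$, where $w_2$ has blocks $w_{2,0},\dots,w_{2,d-1}$. The noise $\eta$ contributes variance $\|w_2\|^2$, independently of the rest. The conditional mean of the rest given $\tilde Z^{t-d}$ has coefficient vector
$$(\tilde{\mathbf F}')^dw_1+\sum_{i=0}^{d-1}(\tilde{\mathbf F}')^{d-1-i}\boldsymbol\Theta'w_{2,i},$$
whose norm is at least $0.9\|w_1\|-0.1\|w_2\|$. By (B.7), the total variance is at least
$$\|w_2\|^2+(0.9\|w_1\|-0.1\|w_2\|)_+^2\ge\tfrac12(\|w_1\|^2+\|w_2\|^2).$$
It is at most $\|w_2\|^2+(\varrho^{-2k}+\frac12)(\|w_1\|+0.1\|w_2\|)^2$, which gives the upper bound on $\mathbf C_X$.

*The error.* We use the standard Gaussian prior argument for regression, as in Mourtada (2022) and Tu, Frostig, and Soltanolkotabi (2024). Draw the entries of $\boldsymbol\Theta$ independently from $\mathcal N(0,s^2)$ with $s^2=\sigma^2/(9dp)$. Then $\|\boldsymbol\Theta\|\le\sigma$ with high probability.

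Reveal the whole path of $Z$, whose law does not depend on $\boldsymbol\Theta$. The observations $V^{1-d},\dots,V^n$ then form a Gaussian regression with design $\mathbf Z$. Let $w$ be a right singular vector for $s_{\min}(\mathbf Z)$. Given the data and the path of $Z$, the vector $\boldsymbol\Theta w$ is Gaussian with covariance $\varsigma^2\mathbf I_{p_1}$, where
$$\varsigma^{-2}=s^{-2}+s_{\min}(\mathbf Z)^2 .$$
By Anderson's inequality, every estimator satisfies $\|(\widehat{\boldsymbol\Theta}-\boldsymbol\Theta)w\|^2\ge\varsigma^2p_1/4$ with probability tending to one, uniformly over estimators. By (B.7), with high probability,
$$\varsigma^2p_1\ge\frac{\delta p}{9dp/\sigma^2+2Ne^{-\chi k}}\ge c\min\{1,(p/n)e^{\chi k}\}.$$
Finally, $\boldsymbol\Theta$ is a submatrix of $\boldsymbol\Phi_0'$, and the prior mass outside the class is $o(1)$. The lower bound follows. ∎

## Appendix C. Proofs of the Theorems

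### C.1. Proof of Theorem 1

By Lemma A.1(c), eventually $\|\mathbb E\,\mathbf W\mathbf W'\|\le(1-\eta)n$ for a fixed $\eta>0$. Parts (a) and (b) give
$$\|\operatorname{Cov}(\operatorname{vec}\mathbf W)\|=O(H\log n)=o(n/\log^3n).$$
Since $\mathbb E\,\mathbf W'\mathbf W=n\mathbf I$, Proposition A.2 applies. Proposition A.4 with $\lambda_n=\eta^2/8$ completes the proof. ∎

### C.2. Proofs of Theorem 2 and Corollary 1

Since $\gamma<\gamma(\beta)$, we can choose $y\in(1,2\beta)$, $\omega\in(y/(2\beta),1)$, $0<\chi<4(1-y^{-1/2})^4$ and $\vartheta\in(0,1)$ such that $\vartheta\chi/(4\operatorname{artanh}\omega)>\gamma$. Set
$$k=\Big\lfloor\frac{\vartheta\log(n/p)}{4\operatorname{artanh}\omega}\Big\rfloor .$$
Then $\varrho^{-2k}=e^{4k\operatorname{artanh}\omega}\le(n/p)^\vartheta$, and eventually $e^{\chi k}\ge(n/p)^\gamma$.

Choose $\delta$ and $\sigma$ so small that $(1+d\sigma)y/\{2\omega(1-\delta)\}<\beta$. The class in Proposition B.2 then lies in $\mathcal M_n(\beta)$ for large $n$, which proves the theorem.

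For the corollary, $\kappa=o((n/p)^2)$ implies $pH/n\to0$, so Theorem 1 applies. Conversely, $\kappa=O((n/p)^2)$ uniformly on $\mathcal M_n(24)$. ∎

### C.3. Proof of Theorem 3

Let $\mathbf W_1$ consist of the first $n_1=\lfloor(1-2\epsilon)n\rfloor$ rows of $\mathbf W$, and $\mathbf W_2$ of the last $n_2=\lfloor\epsilon n\rfloor$ rows. We show that $\mathbf W_1$ has few weak directions and that $\mathbf W_2$ covers them.

Put $\bar H=(1+\epsilon)n/(2p)$ and $a=(1-\epsilon)n_1$, so that eventually $a\ge(1-4\epsilon)n$. By Lemma A.1 and the semigroup property of Poisson kernels, $D/p$ is an average of rotations of the kernel $P_{1-1/\bar H}$. For $|\theta|\le\pi$ and $\bar H\ge2$,
$$pP_{1-1/\bar H}(\theta)\le\frac{(1+\epsilon)n}{1+\bar H^2\theta^2/5}.$$
The right side exceeds $a$ by at most $5\epsilon n$, and only when $|\theta|\le C\sqrt\epsilon/\bar H$. By convexity, $\int(D-a)_+\le C\epsilon^{3/2}p$.

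Write $\mathbf T=\mathbf T_{n_1}(D)$. Since $\mathbf T-a\mathbf I\preceq\mathbf T_{n_1}((D-a)_+)$, we get
$$\operatorname{tr}(\mathbf T-a\mathbf I)_+\le aq,\qquad q:=\lceil C_1\epsilon^{3/2}p\rceil,$$
for an absolute constant $C_1$. We take $\epsilon_0$ small enough that $q<p$ for large $n$.

Define $\mathbf Q=\min(\mathbf I,a\mathbf T^{-1})$ by functional calculus, and let $\mathbf M=\mathbb E\,\mathbf W_1'(\mathbf I-\mathbf Q)\mathbf W_1$. Then $0\preceq\mathbf M\preceq n_1\mathbf I$ and $\operatorname{tr}\mathbf M=\operatorname{tr}(\mathbf T-a\mathbf I)_+\le aq$. Form $\mathbf G$ by appending $q$ independent $\mathcal N(0,\mathbf M/q)$ rows to $\mathbf Q^{1/2}\mathbf W_1$. This matrix satisfies
$$\mathbb E\,\mathbf G'\mathbf G=n_1\mathbf I,\qquad\|\mathbb E\,\mathbf G\mathbf G'\|\le a,\qquad\|\operatorname{Cov}(\operatorname{vec}\mathbf G)\|\le\max(2L,n_1/q)=o(n/\log^3n).$$
By Proposition A.2, with high probability $\|\mathbf W_1w\|^2\ge\epsilon^2n_1\|w\|^2/8$ on the kernel of the appended rows. So at most $q$ squared singular values of $\mathbf W_1$ lie below $\epsilon^2n_1/8$. Let $\mathcal V$ be spanned by the right singular vectors for the $q$ smallest.

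The two blocks are separated by a time gap $j\ge\epsilon n$. By the Markov property, their mutual information is $-\frac12\log\det\{\mathbf I-\mathbf B^j(\mathbf B')^j\}$. This tends to zero by Lemma A.1(a) and C4. By Pinsker's inequality, we may treat the blocks as independent at a cost of $o(1)$ in probability.

For large $n$, Lemma A.1(a) gives $qL/n_2\le C_2\sqrt\epsilon\log(n/p)$ with $C_2$ absolute. Apply Proposition A.3 to $\mathbf W_2$, first on $\mathcal V$ and then on $\mathbb R^p$. With high probability,
$$\|\mathbf W_2w_0\|^2\ge cn_2(p/n)^{54C_2\sqrt\epsilon}\|w_0\|^2\quad(w_0\in\mathcal V),\qquad\|\mathbf W_2\|^2\le Cn\log(n/p).$$

Decompose any $w$ as $w_0+w_\perp$, with $w_0\in\mathcal V$ and $w_\perp\perp\mathcal V$. Then
$$\|\mathbf Ww\|\ge\epsilon\sqrt{n_1/8}\,\|w_\perp\|,\qquad\|\mathbf Ww\|\ge\|\mathbf W_2w_0\|-\|\mathbf W_2\|\,\|w_\perp\| .$$
Together these give
$$s_{\min}(\mathbf W)^2\ge\frac{c_\epsilon\,n\,(p/n)^{54C_2\sqrt\epsilon}}{\log(n/p)} .$$
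Apply Proposition A.4, and absorb the logarithms by enlarging $C_*$. ∎

### C.4. Proof of Theorem 4

(a) Lemma A.1(a) gives $L\le C\beta_nn/p$, which is $o(n)$ by C4. Proposition A.3 with $N=n$ and $q=dp$ gives $s_{\min}(\mathbf W)^2\ge cne^{-C\beta_n}$ with high probability. Proposition A.4 yields the rate.

(b) Apply Proposition B.2 with
$$y=4,\quad\chi=\tfrac15,\quad\delta=\tfrac12,\quad\sigma=\frac1{10d},\quad k=\lfloor\beta_n/5\rfloor,\quad\omega=\frac1k .$$
Then $\varrho^{-2k}\to e^4$, so eventually $\|\mathbf C_X\|\le60$. Also $pH/n\le4.4k(1+o(1))\le\beta_n$ and $e^{\chi k/2}\ge c\,e^{\beta_n/50}$. ∎

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011), "Improved Algorithms for Linear Stochastic Bandits," in *Advances in Neural Information Processing Systems 24*.

Bańbura, M., Giannone, D., and Reichlin, L. (2010), "Large Bayesian Vector Auto Regressions," *Journal of Applied Econometrics*, 25, 71–92.

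Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. (2023), "Matrix Concentration Inequalities and Free Probability," *Inventiones Mathematicae*, 234, 419–487.

Basu, S., and Michailidis, G. (2015), "Regularized Estimation in Sparse High-Dimensional Time Series Models," *Annals of Statistics*, 43, 1535–1567.

Ghosh, S., Khare, K., and Michailidis, G. (2018), "High-Dimensional Posterior Consistency in Bayesian Vector Autoregressive Models," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2018.1437043.

Jedra, Y., and Proutiere, A. (2020), "Finite-Time Identification of Stable Linear Systems: Optimality of the Least-Squares Estimator," arXiv:2003.07937.

Landau, H. J. (1967), "Necessary Density Conditions for Sampling and Interpolation of Certain Entire Functions," *Acta Mathematica*, 117, 37–52.

Mourtada, J. (2022), "Exact Minimax Risk for Linear Least Squares, and the Lower Tail of Sample Covariance Matrices," *Annals of Statistics*, 50, 2157–2178.

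Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. (2018), "Learning Without Mixing: Towards a Sharp Analysis of Linear System Identification," arXiv:1802.08334.

Simon, B. (2005), *Orthogonal Polynomials on the Unit Circle, Part 1*, Providence, RI: American Mathematical Society.

Tsiamis, A., and Pappas, G. J. (2021), "Linear Systems Can Be Hard to Learn," arXiv:2104.01120.

Tu, S., Frostig, R., and Soltanolkotabi, M. (2024), "Learning from Many Trajectories," *Journal of Machine Learning Research*, 25.

Wahlberg, B. (1991), "System Identification Using Laguerre Models," *IEEE Transactions on Automatic Control*, 36, 551–562.

Wei, D. (2021), "Diffusion and Mixing in Fluid Flow via the Resolvent Estimate," *Science China Mathematics*, 64, 507–518.

Zhou, Y., and Tu, S. (2026), "CLT-Optimal Parameter Error Bounds for Linear System Identification," arXiv:2604.21270.

Ziemann, I. (2022), "A Note on the Smallest Eigenvalue of the Empirical Covariance of Causal Gaussian Processes," arXiv:2212.09508.

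Ziemann, I., Tu, S., Pappas, G. J., and Matni, N. (2023), "The Noise Level in Linear Regression with Dependent Data," arXiv:2305.11165.
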